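# Remote State Estimation with Unreliable Feedback: A Riccati Trigger and Low-Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine when a sensor should transmit over an erasure channel whose acknowledgements pass through an arbitrary finite memoryless channel. The source is a partially observed vector Gauss–Markov process. Its dynamics must act slowly between packets, up to a rotation that preserves the innovation covariance. This covers random walks and finely sampled sources, stable or not. For the linear decoder, we prove that a quadratic trigger obtained from a Riccati equation is optimal up to an error that is of lower order at low packet rates. We also obtain the leading term of the tradeoff between packet rate and mean square error. The Riccati solution must satisfy a norm condition. It does so for every source if acknowledgements can only be erased and the forward loss rate is at most $1/4$, and for every channel if the innovations have effective dimension $d\ge5$. The condition cannot be dropped. For rotating random walks with $d\ge 5$, we then allow arbitrary packet contents and decoders. If losses look like silence and the packet rate is $r\le d^{-2}$, the relative improvement is $\mathcal O(d^{-6/5})$, whereas event triggering gains order $1/d$ for isotropic innovations. If losses are detected, the relative improvement vanishes as $r\to0$ and $d/\ln(1/r)\to\infty$.

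## I. Introduction

A sensor that reports over a lossy link would like to transmit when the monitor's error is large. If acknowledgements can be lost or corrupted, the sensor does not know that error. It must weigh the error it expects against its uncertainty about what the monitor has received. A designer needs to know how to combine these two quantities, and how much accuracy a given feedback channel costs. We answer both questions explicitly in the regime where packets are sparse.

### A. Related Work

Our starting point is the work of Soleymani, Assaad and Baras [1]. For erased acknowledgements and a linear decoder, they show that the sensor needs only the conditional mean and covariance of its mismatch with the monitor. Their scheduler comes from a dynamic programme in $n+n(n+1)/2$ variables, where $n$ is the state dimension, and their tradeoff curves are simulated. They leave scalable synthesis open. They also state that the linear decoder is globally optimal. We do not use that statement.

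More explicit results are available when the sensor knows the monitor's estimate. For scalar Brownian motion and a lossless link, level triggering reduces the error of periodic sampling by a factor of three [2]. Random delays are treated in [3], and losses with reliable feedback in [4]. Joint optimality of threshold schedulers and linear decoders for scalar sources is studied in [5], [6].

For vector Brownian motion and a lossless link, the optimal trigger is an ellipsoid given by a Riccati-like equation [7], [8]. A similar equation appears in discrete hedging [9]. We take from [7], [8] the idea of a quartic verification function. The reduction of a small-cost tracking problem to a local Brownian one is also known in the lossless case [9], [10].

Less is known otherwise. Rabi and Johansson [11] evaluate level triggers under packet loss. Nourian *et al.* [12] use a belief-state programme to handle erroneous acknowledgements. Tzortzis and Charalambous [13] describe the sensor's belief and leave scheduling open. Zhao and Kadota [14] schedule on an estimated age of information, and Feng and Yang [15] find the optimal age with perfect feedback and with none. We are not aware of an explicit optimal signal-dependent scheduler for acknowledgements that arrive intermittently or with errors.

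### B. Contributions and Outline

Our main tool is an exact completion of squares. For a random walk, it writes the loss of every scheduler as a constant, plus a boundary term, plus the squared distances from a threshold at which the scheduler transmits. We use it to obtain three results.

1. For the linear decoder and slowly varying sources, one quadratic trigger is optimal up to an additive error with a dimension-free constant (Theorem 1). This requires an admissible Riccati solution, for which Proposition 1 gives simple criteria.
2. Under the same restrictions, the leading term of the tradeoff is explicit, and depends on the channels through four moments only (Theorem 2).
3. For rotating random walks of large effective dimension, this tradeoff is close to the limit over all encoders and decoders (Theorem 3).

Section II formulates the problem. Sections III–V present and discuss the results. Sections VI and VII contain special cases and numerical values, and Section VIII concludes. The proofs are in the Appendix.

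### C. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $x_+=\max(x,0)$. The *effective dimension* of a nonzero matrix $\Sigma\succeq0$ is $d=\operatorname{tr}\Sigma/\|\Sigma\|\ge1$.

We use the Gaussian isoperimetric inequality [16] in the following form. Let $Y$ be a $\sqrt\sigma$-Lipschitz function of a standard Gaussian vector, and let $\bar\Phi$ be the standard normal tail. If $\mathsf P(Y\ge v)=\bar\Phi(t)$, then $\mathsf P(Y\ge v+x)\le\bar\Phi(t+x/\sqrt\sigma)$ for $x\ge0$. In particular, if $\mathsf P(Y\ge v)\le1/2$, then
$$\mathsf P(Y\ge v+x)\le \mathsf P(Y\ge v)\,e^{-x^2/2\sigma}.\tag{1}$$

## II. Problem Statement

### A. Source Model

For $k=0,\dots,N$, the source is
$$x_{k+1}=A_kx_k+w_k,\qquad y_k=H_kx_k+v_k,$$
with $x_k\in\mathbb R^n$. The initial state and the centred noises are independent and Gaussian. The Kalman estimate $\check x_k=\mathsf E[x_k\mid y_{0:k}]$ has error covariance $Q_k$ and satisfies
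$$\check x_0=\mathsf Ex_0+\xi_0,\qquad \check x_{k+1}=A_k\check x_k+\xi_{k+1}.$$
The innovations $\xi_k\sim\mathcal N(0,\Sigma_k)$ are independent. We assume $\Sigma_k\ne0$ and write $\sigma_k=\operatorname{tr}\Sigma_k$.

**Definition 1.** The source is *neutral* if $\Sigma_k=\Sigma$ and $A_k=A$, where $A$ is orthogonal and commutes with $\Sigma$. A family of sources indexed by $N$ is *finely sampled* if, uniformly in $k$,
$$A_k=I+\mathcal O(1/N),\qquad N\Sigma_k=\Sigma(k/N)+\mathcal O(1/N),$$
for a Lipschitz, nowhere vanishing function $\Sigma(t)$ on $[0,1]$.

**Remark 1.** Euler discretisations of continuous-time linear systems with Lipschitz coefficients are finely sampled, provided that the innovation intensity of the Kalman–Bucy filter does not vanish. That intensity is then $\Sigma(t)$. No stability assumption is involved.

### B. Channel Model

The encoder transmits at time $k$ if $u_k=1$. The packet arrives at time $k+1$ if $\gamma_k=1$, and is lost if $\gamma_k=0$. The loss probability is $\lambda<1$. After a transmission, and before its next decision, the encoder observes a feedback symbol $\zeta_k$ from a finite alphabet. The pairs $(\gamma_k,\zeta_k)$ are i.i.d. and independent of the source.

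The posterior loss probabilities $\pi_k=\mathsf P(\gamma_k=0\mid\zeta_k)$ are i.i.d. copies of a variable $\pi$ with mean $\lambda$. Define
$$m_j=1-\mathsf E\pi^j,\qquad\text{so that}\qquad 1-\lambda=m_1\le m_2\le m_3\le m_4\le1.$$
Let $\bar\pi$ be the largest value below $1$ that $\pi$ takes.

In *erasure feedback*, the model of [1], the encoder learns $\gamma_k$ with probability $1-\rho$ and learns nothing otherwise. Then $\pi\in\{0,\lambda,1\}$ and
$$m_j=1-\lambda+\lambda\rho-\rho\lambda^j.\tag{2}$$

### C. The Decision Problem

A scheduler chooses $u_k$ from the information $\mathcal I^e_k$, which consists of $y_{0:k}$, its earlier decisions and feedback, and a private random seed. For any decoder output $\hat x_k$, the mismatch $\tilde e_k=\check x_k-\hat x_k$ satisfies
$$\mathsf E|x_k-\hat x_k|^2=\operatorname{tr}Q_k+\mathsf E|\tilde e_k|^2.$$
We therefore study the loss
$$J=\sum_{k=0}^N\mathsf E\big[\alpha_ku_k+|\tilde e_k|^2\big],\qquad\alpha_k>0.$$

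Unless stated otherwise, packets carry $\check x_k$ and the decoder is the *linear decoder* of [1]. It starts from $\hat x_0=\mathsf Ex_0$, and sets $\hat x_{k+1}=A_k\check x_k$ after a delivery and $\hat x_{k+1}=A_k\hat x_k$ otherwise.

Let $e_k$ and $R_k$ be the mean and covariance of $\tilde e_k$ given $\mathcal I_k^e$. Put $p_k=\pi_k$ if $u_k=1$, and $p_k=1$ otherwise. Given the encoder's information, the transmitted packets are lost independently, with probabilities $\pi_k$. Since $\tilde e_{k+1}=(1-u_k\gamma_k)A_k\tilde e_k+\xi_{k+1}$, we obtain, as in [1],
$$e_{k+1}=p_kA_ke_k+\xi_{k+1},\qquad R_{k+1}=A_k\big(p_kR_k+p_k(1-p_k)e_ke_k^T\big)A_k^T,\tag{3}$$
with $e_0=\xi_0$ and $R_0=0$.

Let $D_N(M)$ be the infimum of $(N+1)^{-1}\sum_k\mathsf E|\tilde e_k|^2$ over schedulers that send at most $M$ packets in expectation. For a neutral source, define
$$D(r)=\limsup_{N\to\infty}D_N\big(r(N+1)\big).$$

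Define $D^{\rm u}(r)$ and $D^{\rm d}(r)$ in the same way, but with arbitrary packet contents and arbitrary causal decoders. For $D^{\rm u}$, losses are *undetected*: the decoder sees only the delivered packets and their times. For $D^{\rm d}$, losses are *detected*, as in [1]: the decoder also sees every $u_k$. Thus $D^{\rm d}\le D^{\rm u}\le D$.

## III. Main Results

For an innovation covariance $\Sigma$ with trace $\sigma$, consider the Riccati equation
$$\Gamma(B):=\frac{\Sigma}{m_2}-\frac{\Sigma B+B\Sigma}{m_3}+\frac{B\Sigma B}{m_4}-\frac12\Big(\frac{\sigma}{m_3}-\frac{\operatorname{tr}B\Sigma}{m_4}\Big)B=0.\tag{4}$$
A symmetric solution is *admissible* if $B\succeq0$ and $\|B\|<1/(1+\bar\pi)$. With $B$ we associate
$$h=\frac{\sigma}{m_1}-\frac{\operatorname{tr}B\Sigma}{m_2},\qquad c=\frac{\sigma}{m_2}-\frac{\operatorname{tr}B\Sigma}{m_3},\qquad\kappa=\frac{h^2}{2c}.\tag{5}$$
Setting $B=0$ in (5) gives the constant $\kappa_0=\sigma m_2/(2m_1^2)$.

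**Theorem 1.** *Fix $b<1/(1+\bar\pi)$. There are constants $C,\delta_0>0$, depending only on $b$ and the law of $\pi$, with the following property. Let $B_k$ solve (4) for $\Sigma_k$, with $0\preceq B_k\preceq bI$. Suppose that, for some $\delta\le\delta_0$ and all $k<N$, each of*
$$\|A_k^TA_k-I\|,\qquad\|A_k^TB_{k+1}A_k-B_k\|,\qquad\Big|\ln\frac{c_{k+1}}{c_k}\Big|,\qquad\Big|\ln\frac{\alpha_{k+1}}{\alpha_k}\Big|$$
*is at most $\delta$. Let $J^\star$ be the infimum of $J$ over all schedulers for the linear decoder. Let $J^{\rm R}$ be the loss of the trigger*
$$u_k=1\iff\operatorname{tr}R_k+e_k^T(I-B_k)e_k\ \ge\ \tau_k:=\sqrt{2c_k\alpha_k}.\tag{6}$$
*Then*
$$2\sum_{k=0}^N\sqrt{\alpha_k\kappa_k}-C\mathcal E\ \le\ J^\star\ \le\ J^{\rm R}\ \le\ 2\sum_{k=0}^N\sqrt{\alpha_k\kappa_k}+C\mathcal E,$$
*where $\mathcal E=\alpha_N+\sum_{k=0}^N(\sigma_k+\delta\alpha_k)$.*

*Proof.* We construct a quartic function whose expected change at a transmission is a constant minus a perfect square. Equation (4) makes its expected change under the noise equal to the mismatch cost, up to a constant. This gives the lower bound. We then bound the overshoot of (6) above its threshold. See the Appendix for the details. ∎

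**Remark 2.** The time between packets is of order $\sqrt{\alpha/\sigma}$. The error $\mathcal E$ is of lower order when this time is much larger than $1$ and much smaller than both $N$ and $1/\delta$.

To decide when an admissible solution exists, define
$$\psi(b)=\frac1{m_2}-\frac{2b}{m_3}+\frac{b^2}{m_4},\qquad\eta(b)=\frac1{m_3}-\frac b{m_4},\qquad\varphi(b)=\frac{b\,\eta(b)}{2\psi(b)},$$
and let $d_0=\inf\{1/\varphi(b):0<b<1/(1+\bar\pi)\}$.

**Proposition 1.** *If $d>d_0$, then (4) has an admissible solution $B(\Sigma)$ that is a matrix function of $\Sigma$, is invariant under scaling of $\Sigma$, and is continuously differentiable in $\Sigma$. For every channel, $d_0\le22/5$. For erasure feedback,*
$$d_0\le4\lambda+\frac{2\lambda^3(\lambda^2+\lambda-1)}{1+\lambda+2\lambda^2+\lambda^3}.\tag{7}$$
*In particular, $d>d_0$ in each of the following cases:*

- *erasure feedback with $\lambda\le1/4$, for every $\rho$ and every $\Sigma$;*
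- *erasure feedback with $\lambda\le1/2$ and $d\ge2$, for every $\rho$;*
- *$d\ge5$, for every $\lambda<1$ and every feedback channel.*

We write $\kappa(\Sigma)$ for the constant (5) of this solution.

**Theorem 2.** *The linear decoder has the following tradeoffs.*

*(i) For a neutral source with $d>d_0$ and every $r\in(0,1]$,*
$$\Big|D(r)-\frac{\kappa(\Sigma)}{r}\Big|\le C\sigma,$$
*where $C$ depends only on the channel and on an admissible upper bound for $\|B\|$. The trigger (6) with threshold $h/r$ has packet rate at most $r$ and long-run mismatch at most $\kappa/r+C\sigma/\sqrt r$.*

*(ii) For a finely sampled family in which every $\Sigma(t)$ has effective dimension above $d_0$, and for all sufficiently large $M$ and $N$,*
$$D_N(M)=\frac1M\Big(\int_0^1\sqrt{\kappa(\Sigma(t))}\,dt\Big)^2+\mathcal O\Big(\frac1{M^2}+\frac1N\Big).$$

The last theorem removes the restrictions on the packet contents and the decoder.

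**Theorem 3.** *Let the source be neutral with $d\ge5$. Then, with constants depending only on the channel,*
$$\kappa(\Sigma)=\kappa_0\Big[1-\Big(\frac{4m_1m_3}{m_2^2}-2\Big)\frac{\operatorname{tr}\Sigma^2}{\sigma^2}+\mathcal O(d^{-2})\Big],\tag{8}$$
*and the following bounds hold.*

*(i) If $r\le d^{-2}$, then $D^{\rm u}(r)\ge(1-Cd^{-6/5})\,\kappa/r$.*

*(ii) For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$ and the channel, such that $D^{\rm d}(r)\ge(1-\varepsilon)\kappa/r$ whenever $r\le1/2$ and $d\ge K\ln(1/r)$.*

*Proof.* We first show that, in high dimension, a near-optimal scheme must transmit at times that are almost independent of the source. Silence then reveals little. For detected losses, we count the possible patterns of lost packets. See the Appendix for the details. ∎

## IV. Discussion

The trigger (6) gives full weight to the uncertainty $R_k$ and a reduced weight $I-B$ to the expected mismatch. An expected mismatch may shrink as the source moves, whereas the noise cannot remove uncertainty about what the decoder holds. The one-step lookahead rule suggested in [1] weights the two equally, which corresponds to $B=0$.

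Admissibility has a direct meaning. It ensures that no feedback outcome increases the statistic in (6), so that every packet can be sent close to the threshold.

Theorem 3 separates two effects. A scheduler that ignores the source has mismatch at least $\kappa_0/r$, by Lemma 3 in the Appendix. The coefficient in (8) is positive, because $m_2<2m_1$ and $m_2\le m_3$. For isotropic innovations, event triggering therefore gains a fraction of order $1/d$. With undetected losses and $r\le d^{-2}$, all further changes to the packets and the decoder gain only $\mathcal O(d^{-6/5})$. Thus (8) gives the first two terms of the true limit in this case.

## V. Computational Aspects

Let $f$ be the inverse of the increasing map $b\mapsto b/\psi(b)$. The proof of Proposition 1 shows that $B=f(y\Sigma)$, where $y$ is the smallest positive root of
$$\operatorname{tr}\varphi\big(f(y\Sigma)\big)=1.\tag{9}$$
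The design needs one eigendecomposition and one scalar bisection for each distinct $\Sigma_k$. Online, the encoder runs its Kalman filter and (3). For a neutral source it need only store $e_k$ and $\operatorname{tr}R_k$. By comparison, the grid in [1] has a size exponential in $n^2$.

## VI. Special Cases

### A. Reliable Feedback

Here $m_j=1-\lambda$ for all $j$, and $d_0=0$. With $P=I-B$, equation (4) becomes
$$P\Sigma P+\tfrac12\operatorname{tr}(P\Sigma)P=\tfrac12\operatorname{tr}(P\Sigma)I.$$
Up to scaling, this is the lossless equation of [7], [8]. For a scalar source, $\kappa=\sigma/(6(1-\lambda))$.

### B. Erased Acknowledgements

Let $\Sigma=\sigma I/n$ with $n>d_0$. Then $B=bI$, where $b$ is the smaller root of
$$\frac{(n+2)b^2}{m_4}-\frac{(n+4)b}{m_3}+\frac2{m_2}=0,\tag{10}$$
and the $m_j$ are given by (2). Expanding in $\lambda$ gives
$$\kappa=\frac{n\sigma}{2(n+2)}\Big[1+\lambda+\Big(1+\frac4n\Big)\lambda\rho+\mathcal O(\lambda^2)\Big].$$
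For a scalar source, an unreported loss thus costs six times as much as a reported one, to first order.

In high dimension, $\kappa$ approaches
$$\kappa_0=\frac{(1+\lambda\rho)\,\sigma}{2(1-\lambda)}.$$
By Theorem 3(ii), $\kappa_0/r$ is the asymptotic limit over all strategies in the model of [1], for neutral sources, as $r\to0$ and $d/\ln(1/r)\to\infty$. The endpoints $\rho=0$ and $\rho=1$ agree with the age formulas of [15].

### C. Outside the Admissible Region

**Proposition 2.** *Let $A_k=I$ and $\Sigma_k=\Sigma$.*

*(i) For every channel and every $\Sigma$, with $C$ depending only on the channel,*
$$\frac d{d+2}\,\frac{\kappa_0}r-C\sigma\le D(r)\le\frac{\kappa_0}r+C\sigma.$$

*(ii) Suppose that $\Sigma$ is isotropic, that $\mathsf P(\pi=0)>0$, and that $B=bI$ solves (4) with $1/(1+\bar\pi)<b<1$. Then $\liminf_{r\to0}rD(r)$ is strictly larger than the constant (5) of this solution.*

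Part (ii) applies, for example, to a scalar source with erasure feedback, $\lambda>1/2$ and small $\rho>0$, since (10) then has a root near $2/3$. Admissibility therefore cannot be dropped.

## VII. Numerical Analysis

The table evaluates (5) and (10) for erasure feedback. The planar case corresponds to the spacecraft example of [1], if its filter is stationary, its state matrix is taken to be an exact rotation, and its small third noise component is neglected.

| Source | Quantity | $\rho=0$ | $\rho=0.3$ | $\rho=0.7$ | $\rho=1$ |
|---|---|---|---|---|---|
| $n=1$, $\lambda=0.2$ | $b$ | 0.667 | 0.687 | 0.716 | 0.738 |
| | $\kappa/\sigma$ | 0.208 | 0.256 | 0.327 | 0.389 |
| | $\kappa_0/\sigma$ | 0.625 | 0.663 | 0.713 | 0.750 |
| $n=2$, $\lambda=0.4$ | $b$ | 0.500 | 0.536 | 0.579 | 0.609 |
| | $\kappa/\sigma$ | 0.417 | 0.522 | 0.684 | 0.821 |
| | $\kappa_0/\sigma$ | 0.833 | 0.933 | 1.067 | 1.167 |

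In both cases, removing the feedback nearly doubles the packet rate needed for a given large mismatch. For a scheduler that ignores the source, the increases are only 20% and 40%.

## VIII. Conclusions

At low packet rates and under an explicit admissibility condition, scheduling for the linear decoder with unreliable feedback reduces to a Riccati equation. For neutral sources of large effective dimension, the resulting tradeoff is close to the limit over all strategies.

Three cases remain unsolved here. At high loss and low dimension we have only the bounds of Proposition 2. Our estimates are not sharp when the dynamics act substantially between packets. Finally, we do not determine the exact optimum over nonlinear decoders at a fixed dimension.

## Appendix: Derivation of Main Results

The constant $C$ may change from line to line. It depends only on the law of $\pi$ and on $b$.

### A. Completion of Squares

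Let $S_k=R_k+e_ke_k^T$. By (3), each slot consists of three moves, starting from $(e_0^-,S_0^-)=0$.

- *Noise:* $e_k=e_k^-+\xi_k$, and $R$ is unchanged.
- *Decision:* $(e_k^+,S_k^+)=(p_ke_k,\ p_kS_k)$.
- *Propagation:* $(e_{k+1}^-,S_{k+1}^-)=(A_ke_k^+,\ A_kS_k^+A_k^T)$.

Let $0\preceq B_k\preceq bI$ with $b<1$, not necessarily solving (4), and let $\Gamma_k$ be its residual in (4). In slot $k$, put $s=\operatorname{tr}S$ and $z=e^TB_ke$, so that $0\le z\le bs$. Define
$$T=s-z,\qquad\ell=\frac s{m_1}-\frac z{m_2},\qquad U=\frac{s^2}{m_2}-\frac{2sz}{m_3}+\frac{z^2}{m_4},\qquad F=\frac{U-2\tau_k\ell}{2c_k}.$$
Then $T_k$ is the statistic in (6), and $\mathsf Es_k=\mathsf E|\tilde e_k|^2$. Superscripts $-$ and $+$ denote values before the noise and after the decision. All these variables have finite moments.

**Lemma 1.** *We have*
$$(1-b)s\le T\le s,\qquad T\le\ell\le s/m_1,\qquad T^2\le U\le s^2/m_2,$$
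$$(1-b)\sigma_k\le m_2c_k\le\sigma_k,\qquad(1-b)\sigma_k\le m_1h_k\le\sigma_k.$$
*Consequently, in slot $k$, $F\ge(T-\tau_k)^2/(4c_k)-C\alpha_k$.*

*Proof.* Let $\Pi_i$ be a product of $i$ independent copies of $\pi$, with $\Pi_0=1$. Since $1/m_j=\sum_{i\ge0}\mathsf E\Pi_i^j$,
$$\ell=\sum_{i\ge0}\mathsf E(\Pi_is-\Pi_i^2z),\qquad U=\sum_{i\ge0}\mathsf E(\Pi_is-\Pi_i^2z)^2.\tag{11}$$
Each bracket lies in $[0,\Pi_is]$, and the first equals $T$. This gives the bounds on $\ell$ and $U$. Those on $c_k$ and $h_k$ follow from $m_1\le m_2\le m_3$. Finally, $2c_kF\ge T^2-C\tau_kT$ and $\tau_k^2=2c_k\alpha_k$. ∎

Write $\mathsf E^-$ for expectation given the encoder's information just before $y_k$ arrives.

**Lemma 2.** *There are constants $g_k$ with $-C\sigma_k\le g_k-2\sqrt{\alpha_k\kappa_k}\le\sigma_k$ such that, for every scheduler,*
$$\mathsf E^-F_k=F_k^-+\mathsf E^-s_k-g_k+\frac2{c_k}(e_k^-)^T\Gamma_ke_k^-,\qquad\mathsf E^-\ell_k=\ell_k^-+h_k,\tag{12}$$
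$$\mathsf E[F_k^+\mid\mathcal I^e_k]=F_k+u_k\Big(\alpha_k-\frac{(T_k-\tau_k)^2}{2c_k}\Big),\qquad\mathsf E[\ell_k^+\mid\mathcal I_k^e]=\ell_k-u_kT_k.\tag{13}$$
*Under the variation bounds of Theorem 1, with $\delta\le1$,*
$$|F_{k+1}^--F_k^+|\le C\delta\Big(\alpha_k+\frac{(s_k^+)^2}{c_k}\Big),\qquad|\ell_{k+1}^--\ell_k^+|+|T_{k+1}^--T_k^+|\le C\delta s_k^+.\tag{14}$$

*Proof.* Drop the index $k$ and put $\beta=\operatorname{tr}B\Sigma$. The noise sends $(s,z)$ to
$$s'=s+2e^T\xi+|\xi|^2,\qquad z'=z+2e^TB\xi+\xi^TB\xi.$$
Odd moments of $\xi$ vanish, so
$$\begin{aligned}
\mathsf Es'^2&=s^2+2s\sigma+4e^T\Sigma e+\mathsf E|\xi|^4,\\
\mathsf Es'z'&=sz+s\beta+z\sigma+4e^T\Sigma Be+\mathsf E\big[|\xi|^2\,\xi^TB\xi\big],\\
\mathsf Ez'^2&=z^2+2z\beta+4e^TB\Sigma Be+\mathsf E(\xi^TB\xi)^2.
\end{aligned}$$
Hence $\mathsf E\ell'=\ell+h$ and
$$\mathsf EU'=U+2cs+4e^T\Gamma e+\omega,$$
where $\omega=\mathsf EU(|\xi|^2,\xi^TB\xi)\in[0,3\sigma^2/m_2]$. As $\mathsf Es'=s+\sigma$ and $\tau h/c=2\sqrt{\alpha\kappa}$, we obtain (12) with $g=\tau h/c+\sigma-\omega/(2c)$.

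A transmission sends $(s,z)$ to $(\pi s,\pi^2z)$. In expectation, this removes the first term of each series in (11). So $U$ falls by $T^2$ and $\ell$ falls by $T$. Writing $2\tau T-T^2=\tau^2-(T-\tau)^2$ gives (13).

Propagation changes each of $s$ and $z$ by at most $\delta s$. It changes $1/c$ and $\tau/c$ by factors in $[e^{-\delta},e^\delta]$. This gives (14). ∎

If $\delta=0$ and $\Gamma_k=0$, summing the three moves gives the exact identity
$$J=\sum_{k=0}^Ng_k+\sum_{k=0}^N\frac{\mathsf E\,u_k(T_k-\tau_k)^2}{2c_k}+\mathsf EF_N^+.\tag{15}$$
If $\delta>0$, the right side acquires the term $-\sum_{k<N}\mathsf E(F^-_{k+1}-F_k^+)$.

### B. Proof of Theorem 1

**Step 1: the lower bound.** An arbitrary scheduler need not control the quadratic term in (14), so we truncate. Let $\mu=m_2/(m_1(1-b))^2$, and put $\tilde F=\min(F,\mu\alpha_k)$ in slot $k$. We claim that
$$\mathsf E^-\tilde F_k\le\tilde F_k^-+\mathsf E^-s_k-g_k,\qquad\mathsf E[\tilde F_k^+\mid\mathcal I_k^e]\le\tilde F_k+\alpha_ku_k,\qquad\tilde F_{k+1}^-\le\tilde F_k^++C\delta\alpha_k.$$

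If $F_k^-\le\mu\alpha_k$, the first inequality follows from (12). Otherwise Lemma 1 gives $s_k^->\tau_kh_k/c_k$. Then $\mathsf E^-s_k\ge g_k$, while $\tilde F_k\le\mu\alpha_k=\tilde F_k^-$.

The second inequality follows from (13) and Jensen's inequality.

For the third, if $F_k^+\le\mu\alpha_k$, then $s_k^+\le C\tau_k$ by Lemma 1, and (14) applies. Otherwise, use $\tilde F^-_{k+1}\le\mu\alpha_{k+1}\le\mu e^\delta\alpha_k$.

We have $\tilde F_0^-=0$ and $\tilde F_N^+\ge-C\alpha_N$. Summing the three inequalities yields $J\ge\sum_kg_k-C\mathcal E$, which is the lower bound.

**Step 2: reduction to overshoots.** From now on, use the trigger (6). Put $O=(T-\tau_k)_+$ in slot $k$, and define
$$X=\sum_k\frac{\mathsf EO_k^2}{c_k},\qquad Y=\sum_k\mathsf Eu_kT_k.$$
We have $u_k(T_k-\tau_k)^2=O_k^2$ and $s_k^+\le s_k\le(\tau_k+O_k)/(1-b)$. By (14), (15) and Lemma 1,
$$J^{\rm R}\le\sum_kg_k+C(\mathcal E+X).$$
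It remains to prove that $X\le C\mathcal E$.

Summing the changes of $\ell\ge0$ gives $Y\le\sum_kh_k+C\delta\sum_k\mathsf Es_k$. Since $\tau_k\le c_k+\alpha_k$ and $O_k\le c_k+O_k^2/c_k$,
$$Y\le C\mathcal E+C\delta X.\tag{16}$$

**Step 3: decision and propagation.** The ratio $(\pi-\pi^2x)/(1-x)$ is nondecreasing in $x=z/s\in[0,b]$. A transmission therefore gives $T_k^+\le\theta(\pi_k)T_k$, where
$$\theta(\pi)=\frac{\pi(1-b\pi)}{1-b}=1-\frac{(1-\pi)\big(1-b(1+\pi)\big)}{1-b}.\tag{17}$$
Because $b(1+\bar\pi)<1$, we have $\theta(\pi)\le1$ almost surely and $\bar\theta:=\mathsf E\theta(\pi)^2<1$. If there is no transmission, then $O_k^+=O_k=0$. Hence $\mathsf E(O_k^+)^2\le\bar\theta\,\mathsf EO_k^2$.

By (14), $O_{k+1}^-\le(1+C\delta)O_k^++C\delta\tau_k$. Squaring gives
$$\frac{\mathsf E(O_{k+1}^-)^2}{c_{k+1}}\le(1+C\delta)\,\bar\theta\,\frac{\mathsf EO_k^2}{c_k}+C\delta\alpha_k.\tag{18}$$

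**Step 4: noise.** We claim that
$$\mathsf E^-O_k^2\le(O_k^-)^2+C\sigma_k\big(\mathsf E^-u_kT_k+\sigma_k\big).\tag{19}$$
Drop the index and put $q=\mathsf E^-u$. Note that $q\tau\le\mathsf E^-uT$.

Suppose first that $q>1/2$. The increment $\Delta=T-T^-$ satisfies $0\le\mathsf E^-\Delta\le\sigma$ and $\mathsf E^-\Delta^2\le4\sigma s^-+3\sigma^2$. Since $O\le(O^-+\Delta)_+$,
$$\mathsf E^-O^2\le(O^-)^2+C\sigma T^-+3\sigma^2.$$
Moreover, $T^-\le\mathsf E^-T\le\tau+\mathsf E^-uT\le3\,\mathsf E^-uT$. This proves (19) in the first case.

Suppose next that $q\le1/2$. The variable
$$\sqrt T=\big(\operatorname{tr}R+|(I-B)^{1/2}(e^-+\xi)|^2\big)^{1/2}$$
is a $\sqrt\sigma$-Lipschitz function of a standard Gaussian vector. By (1), $G=(\sqrt T-\sqrt\tau)_+$ satisfies $\mathsf E^-G^2\le2\sigma q$ and $\mathsf E^-G^4\le8\sigma^2q$. As $O=2\sqrt\tau\,G+G^2$, we get $\mathsf E^-O^2\le16q\sigma(\tau+\sigma)$. This proves (19) in the second case.

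Divide (19) by $c_k$ and sum, using $O_0^-=0$, (16) and (18). The result is
$$X\le\big((1+C\delta)\bar\theta+C\delta\big)X+C\mathcal E.$$
Since $X$ is finite, $X\le C\mathcal E$ when $\delta_0$ is small enough. ∎

### C. Proof of Proposition 1

On $[0,1)$ we have $\psi(b)=U(1,b)\ge(1-b)^2>0$ and $\psi'=-2\eta<0$. Hence $b/\psi(b)$ has a positive derivative, and its inverse $f$ is analytic.

Let $b^*$ be the first zero of $\varphi'$ in $(0,1/(1+\bar\pi))$, or the right endpoint if there is none. Then $\varphi'>0$ on $[0,b^*)$. If $\varphi'(b^*)=0$, the concave quadratic $b\eta(b)-2\varphi(b^*)\psi(b)$ has a double root at $b^*$, so $b^*$ maximises $\varphi$. In either case, $d>d_0$ gives a unique $b_d\in(0,b^*)$ with $\varphi(b_d)=1/d$.

Let $\sigma^{(i)}$ be the eigenvalues of $\Sigma$, and put $b_i=f(y\sigma^{(i)})$. The left side of (9) is
$$G(y)=\sum_i\varphi(b_i)=\frac y2\sum_i\sigma^{(i)}\eta(b_i).$$
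It vanishes at $y=0$, and has a positive derivative while $\max_ib_i<b^*$. When $\max_ib_i=b_d$, the monotonicity of $\eta$ gives
$$G(y)\ge\frac y2\,\sigma\,\eta(b_d)=d\,\varphi(b_d)=1.$$
Thus (9) has a unique root on this branch, and $B=f(y\Sigma)$ satisfies $0\preceq B\preceq b_dI$. The eigenvalues of $\Gamma(B)$ are $b_i(1-G(y))/y=0$. Scale invariance is immediate, and differentiability follows from the implicit function theorem.

For the bounds on $d_0$, note that $1/\varphi(b)\le d$ is equivalent to
$$P_d(b):=\frac2{m_2}-\frac{(d+4)b}{m_3}+\frac{(d+2)b^2}{m_4}\le0.$$

*General feedback.* Put $a_j=\mathsf E\pi^j(1-\pi)$. This sequence is nonincreasing, and $m_j=a_0+\dots+a_{j-1}$. Hence $w:=a_2/m_2\le1/2$, $a_1\le m_2/2$ and $m_4\le2m_2$. Cauchy–Schwarz gives $a_2^2\le a_1a_3$, so $a_3/m_4\ge w^2$. Therefore
$$m_3P_{22/5}(\tfrac12)=2(1+w)-\tfrac{21}5+\tfrac85\Big(1-\frac{a_3}{m_4}\Big)\le2w-\tfrac35-\tfrac85w^2\le0.$$
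As $1/2<1/(1+\bar\pi)$, we get $d_0\le22/5$. We also get $b_d<1/2$ for $d\ge5$.

*Erasure feedback.* If $\lambda\rho=0$, then $\bar\pi=0$ and $d_0=0$. Otherwise $\bar\pi=\lambda$. Take $b=1/(1+\lambda)$. At $\rho=1$, direct substitution shows that $1/\varphi(b)$ equals the right side of (7). Let $d$ denote that value.

For general $\rho$, put $\mu=1-\lambda+\lambda\rho$ and $q=\rho/\mu\in[0,1]$. By (2), $m_j=\mu(1-q\lambda^j)$, so
$$\mu P_d(b)=\sum_{i\ge0}q^i\lambda^{2i}(1-b\lambda^i)\big(2-(d+2)b\lambda^i\big).$$
The coefficients of $q^i$ change sign once, from negative to positive, and they sum to zero. The series is therefore nonpositive on $[0,1]$. By continuity of $\varphi$, this proves (7).

For $0<\lambda\le1/2$, the right side of (7) is less than $4\lambda$. The three listed cases follow. ∎

### D. Proofs of Theorem 2 and Proposition 2

Let $Z$ be the number of packets sent, and take $\alpha_k=\alpha$. Schedulers can be mixed using the private seed, so $D_N$ is convex and nonincreasing. Hence, for $M>0$,
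$$(N+1)D_N(M)=\sup_{\alpha>0}\,[J^\star(\alpha)-\alpha M].$$
If $|J^\star(\alpha)-2\sqrt\alpha\,\mathcal S|\le a+a'\alpha$ for all $\alpha>0$, it follows that, for $M>a'$,
$$\frac{\mathcal S^2}{M+a'}-a\le(N+1)D_N(M)\le\frac{\mathcal S^2}{M-a'}+a.\tag{20}$$

*Theorem 2(i).* The matrix $B$ commutes with $A$, so Theorem 1 applies with $\delta=0$. Use (20) with $\mathcal S=(N+1)\sqrt\kappa$, $a=C\sigma(N+1)$ and $a'=C$, and let $N\to\infty$.

For the last assertion, take $\alpha=\kappa/r^2$, so that $\tau=h/r$. Summing the changes of $\ell$ gives
$$\tau\,\mathsf EZ+\sum_k\mathsf Eu_kO_k=(N+1)h-\mathsf E\ell_N^+.$$
Thus $\mathsf EZ\le r(N+1)$. The bound $X\le C\mathcal E$ gives $\mathsf E\ell_N^+=o(N)$. With Cauchy–Schwarz, it also gives $\sum_k\mathsf Eu_kO_k\le C\sigma\sqrt r\,N+o(N)$. Hence $\mathsf EZ\ge r(1-C\sqrt r)N-o(N)$. Subtracting $\alpha\mathsf EZ$ from the bound on $J^{\rm R}$ proves the assertion.

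*Theorem 2(ii).* By Proposition 1 and compactness, Theorem 1 applies with a common $b$ and $\delta=\mathcal O(1/N)$. Then $\mathcal E=\mathcal O(1+\alpha)$. Since $\kappa$ is homogeneous of degree one,
$$\mathcal S=\sum_k\sqrt{\kappa_k}=\sqrt N\Big(\int_0^1\sqrt{\kappa(\Sigma(t))}\,dt+\mathcal O(1/N)\Big).$$
Apply (20) with $a,a'=\mathcal O(1)$. ∎

*Proposition 2(i).* Take $B=0$. The residual term in (12) is $2(e_k^-)^T\Sigma e_k^-/\sigma$, which lies in $[0,2s_k^-/d]$. Its expectation is subtracted from the right side of (15). The upper bound of Theorem 1 therefore remains valid, with $\kappa_0$ in place of $\kappa$. Also, every scheduler satisfies
$$\Big(1+\frac2d\Big)\sum_k\mathsf Es_k+\alpha\mathsf EZ\ge(N+1)\big(2\sqrt{\alpha\kappa_0}-C\sigma\big)-C\alpha.$$
Optimising over $\alpha$ as above gives both bounds.

*Proposition 2(ii).* Identity (15) needs only $b<1$. Together with Lemma 1, it gives
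$$J\ge(N+1)\big(2\sqrt{\alpha\kappa}-C\sigma\big)-C\alpha+\frac{\mathsf E\mathcal T}{4c},\qquad\mathcal T=\sum_ku_k(T_k-\tau)^2+(T_N^+-\tau)^2.$$
Mark a transmission if its feedback is $\bar\pi$ and that of the preceding transmission was $0$. At a marked transmission $R=0$, so $T^+=\theta T$ with $\theta=\theta(\bar\pi)>1$ by (17).

Let $T'$ be the statistic at the next transmission, or $T_N^+$ if there is none. Between transmissions, $T$ is a submartingale. Conditionally on the past, therefore,
$$(T-\tau)^2+\mathsf E(T'-\tau)^2\ge(T-\tau)^2+(\theta T-\tau)_+^2\ge\frac{(\theta-1)^2}{1+\theta^2}\,\tau^2.$$
Each term of $\mathcal T$ is used at most twice. The expected number of marks is at least $\mathsf P(\pi=\bar\pi)\big(\mathsf P(\pi=0)\mathsf EZ-1\big)$. Hence $\mathsf E\mathcal T/(4c)\ge\varepsilon\alpha\mathsf EZ-C\alpha$ for some fixed $\varepsilon\in(0,1)$. Optimising over $\alpha$ gives $D(r)\ge\kappa/((1-\varepsilon)r)-C\sigma$. ∎

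### E. Proof of Theorem 3

Since $d\ge5$, we may take $b=1/2$, so constants depend only on the channel. On $[0,1/2]$ we have $\varphi(x)\ge xm_2/(4m_3)$, and hence $\|B\|\le b_d\le C/d$. The equations $b_i=y\sigma^{(i)}\psi(b_i)$ and $G(y)=1$ then give
$$b_i=\frac{2m_3}{m_2}\,\frac{\sigma^{(i)}}{\sigma}\big(1+\mathcal O(1/d)\big).$$
Substitution in (5) proves (8). In particular, $\kappa=\kappa_0(1+\mathcal O(1/d))$.

**Setting.** Replacing $x_k$ by $A^{-k}x_k$ and rescaling, assume that $A=I$ and $\sigma=1$. Index the channel variables by transmission number, which does not change the law of the system. Let $\mathcal G_j$ be generated by the observations and channel outcomes up to slot $j$, together with all random seeds.

Divide time into blocks of $L$ slots, discarding an incomplete last block. Label the slots of one block $1,\dots,L$, and let $Z$ now count its transmissions. Let $j(k)$ be the last slot of the block before $k$ with a delivery, or $0$ if there is none. The age is $a_k=k-j(k)$.

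On the event $j(k)=j$, the estimate $\hat x_k$ is determined by $\mathcal G_j$ if losses are undetected. If they are detected, it is determined by $\mathcal G_j$ and $u_{j+1:k-1}$. The increment
$$X_{j,k}=\check x_k-\check x_j\sim\mathcal N(0,(k-j)\Sigma)$$
is independent of $\mathcal G_j$.

Put $\alpha=\kappa_0/r^2$, $\vartheta=1/(m_1r)$ and $\bar a_k=\mathsf E[a_k\mid\mathcal I_k^e]$. Then $\bar a_k=\bar a_{k-1}^++1$, where $\bar a_k^+=p_k\bar a_k$ and $\bar a_0^+=0$.

**Lemma 3.** *Let $\mathcal P=\sum_ku_k(\bar a_k-\vartheta)^2+(\bar a_L^+-\vartheta)^2$. Every scheduler satisfies*
$$\mathsf E\Big[\sum_ka_k+\alpha Z\Big]\ge\frac{2\kappa_0L}r-\frac C{r^2}+\frac{m_2}4\,\mathsf E\mathcal P.$$

*Proof.* Let $v(a)=a^2/2-\vartheta am_2/m_1$. Then
$$v(a+1)-v(a)\le a+1-\frac{2\kappa_0}r,\qquad\mathsf Ev(\pi a)-v(a)=\alpha-\frac{m_2}2(a-\vartheta)^2.$$
Sum over the block, and use $v(0)=0$ and $v(a)\ge(a-\vartheta)^2/4-C\vartheta^2$. ∎

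**Lemma 4.** *For $X\sim\mathcal N(0,a\Sigma)$, every vector $v$ and every $\varepsilon\in(0,1)$,*
$$\mathsf P\big(|X-v|^2\le(1-\varepsilon)a\big)\le e^{-\varepsilon^2d/4}.$$

*Proof.* For $t>0$, a Gaussian integral and $\operatorname{tr}\Sigma^2\le1/d$ give
$$\mathsf Ee^{-t|X-v|^2}\le\det(I+2ta\Sigma)^{-1/2}\le e^{-ta+t^2a^2/d}.$$
Apply Markov's inequality with $ta=\varepsilon d/2$. ∎

**Proof of (ii).** Fix an integer $H\ge1$. Call slot $k$ crowded if more than $H$ packets were sent strictly between $j(k)$ and $k$. A block with a crowded slot contains $H+1$ consecutive lost packets. This has probability at most $\lambda^{H+1}\mathsf EZ$.

For an uncrowded slot, there are at most $(L+1)^{H+1}$ choices of $j(k)$ and of the subsequent transmission pattern. Lemma 4 and a union bound give
$$\sum_k\mathsf E|\tilde e_k|^2\ge(1-\varepsilon)\Big(\mathsf E\sum_ka_k-L^2p-L^2\lambda^{H+1}\mathsf EZ\Big),\qquad p=(L+1)^{H+1}e^{-\varepsilon^2d/4}.$$
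Average over the blocks, using Lemma 3 and the rate constraint. We obtain
$$rD^{\rm d}(r)\ge(1-\varepsilon)\Big(\kappa_0-\frac C{rL}-rLp-(rL)^2\lambda^{H+1}\Big).$$
Take $L=\lceil K_1/r\rceil$ with $K_1$ large, then $H$ large, and finally $d\ge K\ln(1/r)$ with $K$ large. The three error terms become arbitrarily small, uniformly in $r\le1/2$. Together with (8), this proves (ii).

**Proof of (i).** We may assume that $d$ is large, since otherwise the claim follows by enlarging $C$. Take $L=\lceil d^2/r\rceil$ and put $\Lambda=L/r$. Since $r\le d^{-2}$,
$$r^{-2}\le\Lambda/d^2,\qquad L\le\Lambda/d^2,\qquad L^2\le2d^2\Lambda.$$
We shall prove that, in each block,
$$J^\circ:=\mathsf E\Big[\sum_k|\tilde e_k|^2+\alpha Z\Big]\ge2L\sqrt{\alpha\kappa}-C\Lambda d^{-6/5}.\tag{21}$$
Averaging (21) over the blocks gives
$$rD^{\rm u}(r)\ge2\sqrt{\kappa_0\kappa}-\kappa_0-Cd^{-6/5}=\kappa-\big(\sqrt{\kappa_0}-\sqrt\kappa\big)^2-Cd^{-6/5}.$$
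By (8), this implies (i).

To prove (21), we may assume that $J^\circ\le2L\sqrt{\alpha\kappa}$. Then $J^\circ\le2\kappa_0\Lambda+C\Lambda/d$ and $\mathsf EZ\le Cd^2$. A *cycle* starts at slot $0$ and at each delivery, so there are at most $Z+1$ cycles.

*Step 1: transmissions occur near a fixed expected age.* Put $\varepsilon^2=20\ln d/d$. Apply Lemma 4 conditionally on $\mathcal G_j$ at each cycle start $j$. This gives
$$\sum_k\mathsf E|\tilde e_k|^2\ge(1-\varepsilon)\Big(\mathsf E\sum_ka_k-(1+\mathsf EZ)L^2d^{-5}\Big).$$
The subtracted term is at most $C\Lambda/d$. Comparison with Lemma 3 yields
$$\mathsf E\mathcal P\le C\varepsilon\Lambda.\tag{22}$$

*Step 2: cycle lengths are nearly independent of the source.* Consider a cycle starting at $j$. Its length $t$ is the number of slots $k\le L$ with $j(k)=j$. Let $\nu$ be the number of further transmissions needed for the next delivery, read from the i.i.d. channel sequence.

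Let $\pi^{(i)}$ and $\bar a^{(i)}$ be the feedback and the expected age at the $i$th transmission after $j$. The index $0$ refers to the transmission at $j$. If $j=0$, put $\pi^{(0)}=0$ and $\bar a^{(0)}=\vartheta$. Choose an integer $H\ge1$ of order $\ln d$ with $\lambda^H\le d^{-5}$, and define
$$t^0=\vartheta\sum_{i=0}^{\min(\nu,H)-1}(1-\pi^{(i)})\le H\vartheta\le L.$$
Given $\mathcal G_j$, the variable $t^0$ is independent of the future innovations.

Consecutive transmissions are $\bar a^{(i+1)}-\pi^{(i)}\bar a^{(i)}$ slots apart. Hence a completed cycle with $\nu\le H$ satisfies
$$|t-t^0|\le2\sum_{i=0}^\nu|\bar a^{(i)}-\vartheta|.$$
For the unfinished last cycle with $\nu\le H$, treat $\bar a_L^+$ as the expected age at one final transmission. The same bound then holds, summed over the transmissions that occur, with an additional term $H\vartheta$.

Each transmission belongs to at most two cycles. By Cauchy–Schwarz and (22),
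$$\mathsf E\sum_{\text{cycles},\,\nu\le H}(|t-t^0|+1)^2\le CH\varepsilon\Lambda,\qquad\mathsf E\sum_{\text{cycles}}(t^0)^2\le CH^2\Lambda.$$

Now define
$$\Delta=\mathsf E\sum_{\text{cycles}}\ \sum_{a\ge1}a\,\big|\mathbf 1_{a\le t}-\mathbf 1_{a\le t^0}\big|.$$
The inner sum is at most $(|t-t^0|+1)(t^0+|t-t^0|)$, and also at most $L^2$. Cycles with $\nu>H$ therefore contribute at most $(1+\mathsf EZ)L^2d^{-5}\le C\Lambda/d$. Applying Cauchy–Schwarz to the other cycles gives
$$\Delta\le CH^{3/2}\varepsilon^{1/2}\Lambda.\tag{23}$$

*Step 3: silence reveals little.* Condition on $\mathcal G_j$ at a cycle start, and fix $k=j+a\le L$. Put $E=\{t\ge a\}$, $E^0=\{t^0\ge a\}$ and $X=X_{j,k}$. We may assume $\mathsf P(E)>0$.

On $E$, the decoder's estimate is a constant. Its contribution to the mismatch is therefore at least
$$\mathsf E\big[|X|^2\mathbf 1_E\big]-\mathsf P(E)\mu^2,\qquad\mu=\big|\mathsf E[X\mid E]\big|.$$
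Let $Y$ be the component of $X$ along $\mathsf E[X\mid E]$. It is centred Gaussian with variance at most $a/d$, and it is independent of $E^0$. Put $y^2=96\,a\ln d/d$. By Cauchy–Schwarz and the Gaussian tail bound, $\mathsf E[Y^2;\,|Y|>y/2]\le Cad^{-6}$.

If $\mu\le y$, then
$$\mathsf P(E)\mu^2=\mu\,\mathsf E\big[Y(\mathbf 1_E-\mathbf 1_{E^0})\big]\le y^2\,\mathsf P(E\triangle E^0)+Cad^{-6}.$$
If $\mu>y$, then $\mu\le2\,\mathsf E[Y\mathbf 1_{Y>y/2}\mid E]$, and so $\mathsf P(E)\mu^2\le Cad^{-6}$.

Sum over $a$ and over the cycles. By (23), the total of the terms $\mathsf P(E)\mu^2$ is at most
$$C\,\frac{\ln d}d\,\Delta+C(1+\mathsf EZ)L^2d^{-6}\le C\Lambda\,d^{-5/4}(\ln d)^{11/4}\le C\Lambda d^{-6/5}.$$

The terms $\mathsf E[|X|^2\mathbf 1_E]$, together with $\alpha\mathsf EZ$, add up to the loss of the same scheduler with the linear decoder restarted at the beginning of the block. The scheduler's knowledge of earlier blocks acts as a private seed. By Theorem 1, this loss is at least
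$$2L\sqrt{\alpha\kappa}-C(L+\alpha)\ge2L\sqrt{\alpha\kappa}-C\Lambda/d^2.$$
This proves (21) and completes the proof. ∎
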